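# How Far Can Repeated Judgments Extend Standardized Supervision?

Claude

*Autonomous unpublished manuscript*

## Abstract

An order-preserving loss ranks items by the mean of a weight vector computed from the supervision. For Average Precision (AP) and Expected Reciprocal Rank (ERR), no choice of weights always gives an optimal ranking: these metrics have no *standardization function*. We determine what is gained when the weights may be any function of $m$ independent judgments of the query.

Fix the number of items, a finite supervision space, and a metric that is sensitive to every position and has no standardization function. Given $N$ examples for one query, the smallest margin between the two best rankings that sorting by averaged weights can reliably resolve is
$$m^{-1/2}\exp\big(-\Theta(\min\{m,\sqrt{\log N}\})\big),$$
up to constant factors, with ties broken at random. With unlimited data, repetition therefore helps exponentially, although no finite $m$ gives consistency. With finite data, no choice of weights improves polynomially with $N$. The result covers untruncated AP and ERR, pairwise disagreement on preference graphs, and the 0/1 error on permutations, for three or more items.

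## 1. Introduction

Many ranking algorithms turn the supervision into one weight per item and fit scores that follow the order of the expected weights. Buffoni et al. (2011) formalized this approach through order-preserving losses and standardization functions. They gave standardization functions for the (Normalized) Discounted Cumulative Gain, or (N)DCG, and proved that AP and ERR have none.

Their impossibility result concerns weights computed from a single judgment. Queries are often judged several times, and the weights could depend jointly on $m$ judgments. The obvious choice is a vote, which assigns weights according to the best ranking for the $m$ judgments. A vote resolves margins of order $m^{-1/2}$. We ask how much better the best possible weights are.

We answer this for *position-sensitive* metrics (Definition 1), with a fixed number of items and a finite supervision space. The learner averages the weights of $N$ examples for one query and sorts, breaking ties at random. There are two cases.

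* If the metric has a standardization function, the learner resolves margins of order $(mN)^{-1/2}$.
* Otherwise, the best resolvable margin lies between $c\,m^{-1/2}e^{-10K}$ and $C\,m^{-1/2}e^{-cK}$, where $K=\min\{m,\sqrt{\log N}\}$ and $c,C>0$ depend on the metric and the number of items.

In the second case, $\Theta(\log(1/\gamma))$ judgments per example are necessary and sufficient for margin $\gamma$ when data are unlimited. However, using at most $\gamma^{-2+\epsilon}$ judgments per example requires $\exp(\Omega(\log^2(1/\gamma)))$ examples. The lower bound holds for all weights, including weights that depend on $N$ and have an arbitrarily large range.

Calauzènes et al. (2012) extended the single-judgment impossibility to convex scoring losses. Calauzènes & Usunier (2020) characterized the ranking losses for which sorting by expected utility is consistent, and showed that optimal scoring functions can be forced to be discontinuous otherwise. Discontinuity obstructs exact optimality where rankings tie, but it gives no bound at a positive margin.

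Duchi et al. (2013) obtained consistency by aggregating a growing number of judgments. Cheng & Duchi (2025) analyzed generalized majority votes, with guarantees governed by the scale $m^{-1/2}$. They also gave a ranking task, defined by a normalized comparison matrix, for which finitely many judgments restore consistency. We show that standardization cannot do this for a position-sensitive expected error. The use of polynomials to study losses with several observations appears in Casalaina-Martin et al. (2017).

Our construction adapts the rational approximation of Newman (1964), as used by Beigel et al. (1995). For $N=\infty$, our lower bound is a form of the threshold-degree bound for an intersection of two majorities, which was initiated by Minsky & Papert (1969), strengthened by O'Donnell & Servedio (2003) and made tight by Sherstov (2013). The new parts are the rate in $m$ and $N$ jointly, and the proof that this obstruction occurs for *every* position-sensitive metric without a standardization function.

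Section 2 gives the definitions and Section 3 the construction. Section 4 locates the geometric obstruction, and Section 5 derives the lower bounds from it. Section 6 treats the usual metrics.

## 2. Framework

**Notations.** There are $n\ge2$ items. For $\sigma\in\mathfrak S_n$, $\sigma(i)$ is the rank of item $i$, and $\sigma^{i\leftrightarrow j}$ exchanges the ranks of $i$ and $j$. We say that $\sigma$ *sorts* $\mathbf s\in\mathbb R^n$ if $s_i>s_j$ implies $\sigma(i)<\sigma(j)$. The supervision space $\mathcal Y$ is finite. Its probability simplex $\Delta$ has relative interior $\Delta^\circ$ and affine hull $\mathcal A$, of dimension $D=|\mathcal Y|-1$. Logarithms are natural.

**Basic Definitions.** An *ordering error* is a function $\mathtt R:\mathfrak S_n\times\mathcal Y\to[0,1]$. Its risk under $P$ is the linear form
$$L_\sigma(P)=\sum_y P(y)\,\mathtt R(\sigma,y).$$
The *margin* $\operatorname{gap}(P)$ is the difference between the two smallest of these $n!$ numbers, counted with multiplicity. When the margin is positive, $\sigma_P$ denotes the unique optimal permutation.

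Following Buffoni et al. (2011), a score vector is evaluated by drawing uniformly a permutation that sorts it. A *standardization function* is a map $\mathbf r:\mathcal Y\to\mathbb R_+^n$ such that, for every $P\in\Delta$, all permutations that sort $\mathbb E_P[\mathbf r]$ are optimal.

**Definition 1.** *$\mathtt R$ is* position-sensitive *if there are $U_1,\dots,U_n\in\Delta$ and numbers $d_1<\dots<d_n$ such that $L_\sigma(U_i)=d_{\sigma(i)}$ for all $\sigma$ and $i$.*

For AP, ERR and (N)DCG without truncation, $U_i$ is the point mass on the judgment that only item $i$ is relevant.

**Repeated Judgments and Resolution.** An example consists of $m$ independent judgments drawn from $P$. An *$m$-weighting* is any map $\mathbf r:\mathcal Y^m\to\mathbb R_+^n$. Let $\bar{\mathbf r}$ be its average over $N$ independent examples, or its expectation if $N=\infty$. Let $\hat\sigma$ be drawn uniformly among the permutations that sort $\bar{\mathbf r}$.

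By definition, every minimizer of an order-preserving loss trained on these weights has $s_i>s_j$ whenever $\bar r_i>\bar r_j$. So $\hat\sigma$ is the ranking learned by any such loss, apart from our convention on ties in $\bar{\mathbf r}$. For the squared loss, the minimizer is $\bar{\mathbf r}$ itself.

**Definition 2.** *The* resolution *$\gamma(m,N)$ is the infimum of the $\gamma>0$ for which some $m$-weighting satisfies*
$$\mathbb P(\hat\sigma=\sigma_P)\ge 2/3\quad\text{for all }P\in\Delta\text{ with }\operatorname{gap}(P)\ge\gamma.$$

Throughout, $m\ge1$, $N\in\{1,2,\dots,\infty\}$ and
$$K=\min\{m,\sqrt{\log N}\}.$$

## 3. Standardization from Repeated Judgments

Sorting ignores a common positive factor in the scores. We can therefore encode rational functions of $P$ in the expected weights by clearing their denominators. The cost is a large variance.

**Theorem 1.** *For every ordering error, $\gamma(m,N)\le C\,m^{-1/2}e^{-cK}$, where $c,C>0$ depend only on $n$.*

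*Proof.* **The vote.** Let $\tilde\sigma$ minimize the total error on the $m$ judgments, and set $r_i=n-\tilde\sigma(i)$. If $\operatorname{gap}(P)\ge C/\sqrt m$ with $C$ large enough, Hoeffding's inequality and a union bound give $\mathbb P(\tilde\sigma\ne\sigma_P)\le 1/(3n)$.

By Markov's inequality, with probability at least $2/3$ the fraction $f$ of examples with $\tilde\sigma\neq\sigma_P$ is below $1/n$. In that case $\bar r_i-\bar r_j\ge1-nf>0$ whenever $\sigma_P$ puts $i$ before $j$. Hence $\gamma(m,N)\le C/\sqrt m$ for all $N$. This proves the theorem when $K$ is below any fixed constant.

**A polynomial that compares two risks.** For integers $J,\ell\ge1$, define
$$A(x)=\Big(1+\frac{x}{2\sqrt\ell}\Big)^{\ell}\ \prod_{k=0}^{J}\big(2^{-k}+\sqrt\ell\,x\big)^2 .$$
It is nonnegative on $[-1,1]$ and positive on $[0,1]$. We claim that
$$A(x)\ge 2A(-x)\qquad\text{for } 2^{-J}/\sqrt\ell\le x\le1. \tag{1}$$

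Put $\xi=\sqrt\ell\,x$. Every factor is at least as large at $x$ as at $-x$. If $\xi\ge1$, the first factor is larger by a ratio of at least $e^{\xi}$. Otherwise $2^{-k}\le\xi\le2^{1-k}$ for some $k\le J$, and then $(2^{-k}+\xi)^2\ge9(2^{-k}-\xi)^2$. This proves (1).

**Unbiased estimates.** Let $t=\lceil\log_2(2n\cdot n!)\rceil$. Give each unordered pair $e=\{\sigma,\tau\}$ of distinct permutations its own $t(2J+3)$ disjoint blocks of $\ell$ judgments. The variable $X=\mathtt R(\tau,Y)-\mathtt R(\sigma,Y)$ lies in $[-1,1]$ and has mean $x=L_\tau(P)-L_\sigma(P)$.

One block estimates the first factor of $A(x)$ without bias, by $\prod_{s\le\ell}(1+X_s/(2\sqrt\ell))$. One block estimates a linear factor without bias, by $2^{-k}+\ell^{-1/2}\sum_{s\le\ell}X_s$. Multiplying independent estimates gives an unbiased estimate $a_e(\sigma)$ of $A(x)^t$. Replacing $X$ by $-X$ gives an unbiased estimate $a_e(\tau)$ of $A(-x)^t$. Put $Z_e=A(x)^t+A(-x)^t>0$.

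For either sign of $X$, the second moments of the two kinds of block estimates are at most
$$\Big(1+\frac{|x|}{2\sqrt\ell}\Big)^{2\ell}\Big(1+\frac1{4\ell}\Big)^{\ell}
\quad\text{and}\quad
\big(2^{-k}+\sqrt\ell|x|\big)^2+1\le 2\cdot4^k\big(2^{-k}+\sqrt\ell|x|\big)^2 .$$
Therefore
$$\mathbb E[a_e(\sigma)^2],\ \mathbb E[a_e(\tau)^2]\ \le\ 2^{3t(J+1)^2}Z_e^2. \tag{2}$$

**The weights.** Define
$$W_\sigma=\prod_{e\ni\sigma}a_e(\sigma)\prod_{e=\{\tau,\tau'\}\not\ni\sigma}\big(a_e(\tau)+a_e(\tau')\big),
\qquad r_i=r_0+\sum_\sigma W_\sigma\,(n-\sigma(i)),$$
where the constant $r_0$ makes $\mathbf r$ nonnegative on the finite set $\mathcal Y^m$. With $Z=\prod_eZ_e$, independence gives
$$\mathbb E[W_\sigma]/Z=\prod_{e\ni\sigma}\mathbb E[a_e(\sigma)]/Z_e,$$
a product of numbers in $[0,1]$.

Suppose that $\operatorname{gap}(P)\ge2^{-J}/\sqrt\ell$. By (1), this product is at least $1-n!\,2^{-t}$ for $\sigma=\sigma_P$, and at most $2^{-t}$ for every other $\sigma$. So whenever $\sigma_P$ puts $i$ before $j$,
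$$\mathbb E[r_i-r_j]\ge Z\,(1-n\cdot n!\,2^{-t})\ge Z/2 .$$

By (2) and independence, $\mathbb E[(r_i-r_j)^2]\le Z^2e^{C_1J^2}$, with $C_1$ depending only on $n$. Chebyshev's inequality, applied to the consecutive pairs of $\sigma_P$, gives
$$\mathbb P(\hat\sigma\ne\sigma_P)\le 4n\,e^{C_1J^2}/N\le e^{C_2J^2}/(3N).$$
Here $C_2\ge1$ depends only on $n$. We take it large enough that the construction uses at most $C_2J$ blocks.

For $K\ge C_2$, choose $J=\lfloor K/C_2\rfloor$ and $\ell=\lfloor m/(C_2J)\rfloor\ge1$. The blocks fit in one example, and $C_2J^2\le\log N$. Thus $\gamma(m,N)\le2^{-J}\sqrt{2C_2J/m}$, which has the required form. □

## 4. Errors without a Standardization Function

In this section $\mathtt R$ is position-sensitive. For a distribution $p$ on the items, put $U(p)=\sum_ip_iU_i$. Since $L_\sigma(U(p))=\sum_ip_id_{\sigma(i)}$, the optimal permutations at $U(p)$ are exactly those that sort $p$.

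For $\sigma\ne\tau$, the numbers $d_{\sigma(i)}-d_{\tau(i)}$ sum to zero and are not all zero. So $L_\sigma-L_\tau$ takes both signs on $\Delta$. Its zero set $H_{\sigma\tau}$ in $\mathcal A$ is then a hyperplane that meets $\Delta^\circ$. We call it a *tie hyperplane*, and we identify tie hyperplanes that are equal as sets.

A point of $\Delta^\circ$ is *generic* if it lies on no tie hyperplane. It is a *regular point of $H$* if $H$ is the only tie hyperplane through it. Regular points are dense in $H\cap\Delta$. Near a regular point, $\sigma_P$ is constant on each side of $H$.

**Definition 3.** *The* flip set *at a regular point of $H$ is the set of pairs of items that the optimal permutations on the two sides order differently. It may be empty. $H$ is* broken *if two of its regular points have different flip sets.*

**Theorem 2.** *For a position-sensitive error, the following are equivalent.*

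1. *There is a standardization function.*
2. *No tie hyperplane is broken.*
3. *There is $\mathbf u:\mathcal Y\to\mathbb R^n$ such that, whenever $\sigma(i)=k$ and $\sigma(j)=k+1$,*
$$\mathtt R(\sigma^{i\leftrightarrow j},y)-\mathtt R(\sigma,y)=(d_{k+1}-d_k)\big(u_i(y)-u_j(y)\big)\quad\text{for all }y. \tag{3}$$

*When they hold, $\gamma(m,N)\le C(mN)^{-1/2}$, with $C$ depending only on $\mathtt R$.*

Condition 3 says that the error has the form of a DCG, and its equivalence with condition 1 is close to the characterization of Calauzènes & Usunier (2020). Our lower bounds use condition 2.

*Proof.* **1 ⇒ 2.** At a generic $P$ the optimum is unique. So the affine function $\mathbb E_P[r_i-r_j]$ is nonzero there, and its sign gives the order of $i$ and $j$. The pair therefore flips at a regular point of $H$ exactly when this function vanishes on all of $H$. This condition does not depend on the point.

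**2 ⇒ 3.** Call $H$ *active* if its flip set is nonempty. Let $i$ and $j$ be adjacent in $\sigma$, and let $p$ be sorted by $\sigma$, with $p_i=p_j$ as its only tie. Near $U(p)$, only $\sigma$ and $\sigma^{i\leftrightarrow j}$ can be optimal. Every tie hyperplane through $U(p)$ has regular points arbitrarily close to $U(p)$. It follows that:

(∗) The only active hyperplane through $U(p)$ is $H_{\sigma,\sigma^{i\leftrightarrow j}}$, and its flip set is $\{\{i,j\}\}$.

Now let $H$ be any active hyperplane. The margin vanishes at its regular points, and hence on $H\cap\Delta$. The set $\{p:U(p)\in H\}$ is a hyperplane section of the item simplex through its barycenter, and each of its points has a tie. So it equals $\{p_i=p_j\}$ for some pair. By (∗), $H=H_{\sigma,\sigma^{i\leftrightarrow j}}$ for *every* $\sigma$ in which $i$ and $j$ are adjacent. The active hyperplanes thus consist of one hyperplane $H_{ij}$ for each pair, and $H_{ij}$ flips that pair alone.

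Consider the linear forms $(L_{\sigma^{i\leftrightarrow j}}-L_\sigma)/(d_{k+1}-d_k)$, over all $k$ and all $\sigma$ with $\sigma(i)=k$ and $\sigma(j)=k+1$. They all vanish on $H_{ij}$ and equal $p_i-p_j$ at $U(p)$. So they are a single form $\ell_{ij}$, and $\ell_{ji}=-\ell_{ij}$.

Two generic points on the same side of $H_{ij}$ can be joined, within that side, by a path that crosses tie hyperplanes only at regular points. So the order of $i$ and $j$ is constant on each side. Looking near a point $U(p)$ for which $p$ has no ties, we find that for generic $P$,
$$\sigma_P(i)<\sigma_P(j)\iff\ell_{ij}(P)>0. \tag{4}$$

For distinct items $i,j,h$, the form $\phi=\ell_{ij}+\ell_{jh}+\ell_{hi}$ vanishes at every $U(p)$. Suppose that $\phi(P)\neq0$ for some $P\in\Delta$. After reversing the cycle if necessary, $\phi(P)>0$. For small $\varepsilon>0$, we can choose $p$ near the barycenter so that $P'=(1-\varepsilon)U(p)+\varepsilon P$ satisfies
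$$\ell_{ij}(P')=\ell_{jh}(P')=\varepsilon\phi(P)/3.$$
Then $\ell_{hi}(P')$ has the same positive value. By (4), a generic point near $P'$ has a cyclic optimal order, which is impossible.

Hence $\phi=0$. With $\ell_{11}=0$, the choice $u_i(y)=\ell_{i1}(\delta_y)$ satisfies (3).

**3 ⇒ 1.** Let $\tau$ sort $\mathbb E_P[\mathbf u]$. Any permutation can be turned into $\tau$ by exchanging adjacent items that are out of order with respect to $\tau$. By (3), none of these exchanges increases the risk. So $\tau$ is optimal, and $\mathbf u$ plus a large constant is a standardization function.

**The rate.** By (3) and $d_{k+1}-d_k\le1$, consecutive coordinates of $\mathbb E_P[\mathbf u]$ in the order $\sigma_P$ differ by at least $\operatorname{gap}(P)$. Take as $m$-weighting the average of this standardization function over the $m$ judgments. Then $\bar{\mathbf r}$ is an average of $mN$ independent bounded vectors, and Chebyshev's inequality gives the rate. □

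A broken hyperplane yields four regions, three of which order some pair one way while the fourth orders it the other way. Call $\chi:\{\pm1\}^2\to\{\pm1\}$ a *corner pattern* if its four values have product $-1$. For nonzero reals $a,b$, write $\chi(a,b)=\chi(\operatorname{sgn}a,\operatorname{sgn}b)$.

**Lemma 3.** *Suppose that $\mathtt R$ is position-sensitive and has no standardization function. Then there are*

* *items $i,j$, a corner pattern $\chi$ and a constant $\kappa>0$,*
* *a closed $(D-2)$-dimensional ball $\mathcal Z\subset\Delta^\circ$ (a point if $D=2$),*
* *vectors $v,w$ that, together with the directions of $\mathcal Z$, span the directions of $\mathcal A$,*

*with the following properties. For all $z\in\mathcal Z$ and $y\in\mathcal Y$, $|v(y)|+|w(y)|\le z(y)/2$. For $z\in\mathcal Z$ and $0<|a|,|b|\le1$, the distribution $P=z+av+abw$ satisfies*
$$\operatorname{gap}(P)\ge\kappa|ab|,\qquad \sigma_P(i)<\sigma_P(j)\iff\chi(a,b)=1 .$$

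*Proof.* By Theorem 2, some $H$ is broken, so $D\geq2$. The other tie hyperplanes cut $H$ in finitely many affine subspaces of dimension $D-2$. Join two regular points with different flip sets by a segment in general position, so that it crosses these subspaces one at a time. The flip set changes at some crossing point $z_0$, which lies on a single such subspace $T$. Every tie hyperplane through $z_0$ contains $T$.

Let $\mathcal Z$ be a small ball in $T$ around $z_0$ that avoids all tie hyperplanes not containing $T$. Choose $v$ parallel to $H$ but not to $T$, and $w$ parallel to $\mathcal A$ but not to $H$. Shrink $v$, and then $w$, as needed below and for the bound on $|v(y)|+|w(y)|$. Each form $\lambda=L_\sigma-L_\tau$ with $\sigma\ne\tau$ is of one of three kinds.

* If $\lambda$ vanishes on $H$, then $\lambda(P)=ab\,\lambda(w)$, with $\lambda(w)\neq0$.
* If $\lambda$ vanishes on $T$ but not on $H$, then $\lambda(P)=a(\lambda(v)+b\lambda(w))$, with $\lambda(v)\ne0$. We arrange that $|\lambda(w)|\le|\lambda(v)|/2$.
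* Otherwise, for small $v$ and $w$, $\lambda(P)$ has constant sign and is bounded away from zero.

So $|\lambda(P)|\ge\kappa|ab|$ for some $\kappa>0$ and all $\lambda$, and $\sigma_P$ depends only on the signs of $a$ and $b$. Changing the sign of $b$ crosses $H$ at the regular point $z+av$. The flip sets for $a>0$ and $a<0$ differ. Take $\{i,j\}$ to be a pair that belongs to exactly one of them. □

## 5. Lower Bounds

**Theorem 4.** *If $\mathtt R$ is position-sensitive and has no standardization function, there is $c>0$, depending only on $\mathtt R$, such that for all $m$ and $N$,*
$$\gamma(m,N)\ge c\,m^{-1/2}e^{-10K}.$$

The proof uses two lemmas. The first says that a polynomial which follows a corner pattern over many scales must be very small somewhere. Let $G_J=\{\pm100^{-k}:0\le k\le J\}$.

**Lemma 5.** *Let $F(a,b)=\sum f_{\alpha\beta}a^\alpha b^\beta$ be a real polynomial and $\chi$ a corner pattern. If $\chi(a,b)F(a,b)\ge\delta>0$ on $G_J^2$, then*
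$$\delta\le 6\cdot10^{-J^2}\sum_{\max(\alpha,\beta)>J}|f_{\alpha\beta}|.$$
*In particular, $F$ has degree greater than $J$ in one of its variables.*

Bounding the expected weights is not enough when $N$ is finite. If the weights have very different magnitudes, their average need not behave like their expectation. The second lemma replaces arbitrary weights by a bounded function.

**Lemma 6.** *There is an absolute constant $\rho\in(0,1/100]$ with the following property. Let $\mu$ be a distribution on a finite set $\Omega$, let $g:\Omega\to\mathbb R$, and let $N<\infty$. For a distribution $\nu$ on $\Omega$, put*
$$\pi(\nu)=\mathbb P(S>0)+\tfrac12\mathbb P(S=0),$$
*where $S$ is the sum of $g$ over $N$ independent draws from $\nu$. Then there is $h:\Omega\to[-1,1]$ such that, for all distributions $\nu,\nu'$ lying pointwise between $(1-\rho)\mu$ and $(1+\rho)\mu$,*
$$\pi(\nu)-\pi(\nu')\ge\tfrac14\ \Longrightarrow\ \mathbb E_\nu[h]-\mathbb E_{\nu'}[h]\ge\tfrac1N .$$

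We deduce the theorem first and then prove the lemmas.

*Proof of Theorem 4.* Take $i,j,\chi,\kappa,v,w$ and a point $z\in\mathcal Z$ from Lemma 3. Let $\mathbf r$ be any $m$-weighting, and put $g=r_i-r_j$.

Suppose first that $N=\infty$. The expectation of $g$ under $(z+av+abw)^{\otimes m}$ is a polynomial of degree at most $m$ in each of $a$ and $b$. By Lemma 5, it is zero or has the wrong sign at some point of $G_m^2$. There the learner succeeds with probability at most $1/2$. Hence $\gamma(m,\infty)\ge\kappa10^{-4m}$, which suffices.

Now let $N<\infty$. Fix an absolute integer $J_0\ge1$ such that $\zeta:=2e^{-J_0^2}\le\rho/4$, and set
$$J=\min\{m,\lceil\sqrt{\log N}\rceil+J_0\},\qquad \eta=\frac{\rho}{12J\sqrt m},\qquad P_{a,b}=z+\eta a(v+bw).$$
Assume, for a contradiction, that the learner succeeds with probability at least $2/3$ at $P_{a,b}$ for every $(a,b)\in G_J^2$. Write $Q_{a,b}=P_{a,b}^{\otimes m}$ and $\mu=z^{\otimes m}$. The probability that $\hat\sigma$ puts $i$ before $j$ is $\pi(Q_{a,b})$. It is therefore at least $2/3$ where $\chi=1$, and at most $1/3$ where $\chi=-1$.

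**Step 1: the laws $Q_{a,b}$ are close to $\mu$.** Fix a grid point and write $P_{a,b}(y)=z(y)(1+\psi(y))$. Then $\mathbb E_z[\psi]=0$ and $|\psi|\le\eta/2$. The log-likelihood ratio $\Lambda=\log(Q_{a,b}/\mu)$ is a sum of $m$ independent terms in $[-\eta,\eta]$. Since $\psi-\psi^2\le\log(1+\psi)\le\psi$, its mean under either law has absolute value at most $m\eta^2\le\rho/8$.

Let $B=\{|\Lambda|>\rho/4\}$. If $J=m$, then $m\eta\le\rho/4$ and $B$ is empty. Otherwise $J^2\ge\log N+J_0^2$, and Hoeffding's inequality bounds the probability of $B$ under either law by
$$2\exp\Big(-\frac{(\rho/8)^2}{2m\eta^2}\Big)\le2e^{-J^2}\le\frac\zeta N .$$

Let $\nu_{a,b}$ be the normalization of the measure that equals $Q_{a,b}$ outside $B$ and $\mu$ on $B$. The normalizing constant is within $\zeta/N$ of $1$. Hence
$$(1-\rho)\mu\le\nu_{a,b}\le(1+\rho)\mu,\qquad\|\nu_{a,b}-Q_{a,b}\|_1\le3\zeta/N.$$

**Step 2: a bounded function separates the two classes.** Replacing $Q_{a,b}$ by $\nu_{a,b}$ changes $\pi$ by at most $3\zeta$, and $1/3-6\zeta\ge1/4$. Let $h$ be given by Lemma 6. Whenever $\chi(a,b)=1$ and $\chi(a',b')=-1$ on the grid, we get
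$$\mathbb E_{Q_{a,b}}[h]-\mathbb E_{Q_{a',b'}}[h]\ge\frac{1-6\zeta}N\ge\frac1{2N}.$$
So there is $h_0\in[-1,1]$ such that the polynomial $F(a,b)=\mathbb E_{Q_{a,b}}[h]-h_0$ satisfies $\chi F\ge1/(4N)$ on $G_J^2$. Its degree in each variable is at most $m$. If $J=m$, this already contradicts Lemma 5.

**Step 3: the coefficients of $F$ are small.** Suppose that $J<m$. We have
$$F(a,b)=\mathbb E_\mu\Big[(h-h_0)\prod_{s=1}^m(1+\psi(Y_s))\Big],\qquad\psi=\frac{\eta a(v+bw)}z,$$
and this formula extends to complex $a,b$. For $|a|,|b|\le2$ we have $|\psi|\le2\eta$ and $\mathbb E_z[\psi]=0$. The Cauchy–Schwarz inequality then gives
$$|F(a,b)|\le2(1+4\eta^2)^{m/2}\le3.$$
By Cauchy's estimates, $|f_{\alpha\beta}|\le3\cdot2^{-\alpha-\beta}$, so $\sum|f_{\alpha\beta}|\le12$. Lemma 5 yields
$$\frac1{4N}\le72\cdot10^{-J^2}\le\frac{36\zeta}N,$$
which is false because $\zeta\le1/400$.

Every $m$-weighting therefore fails at some grid point. The margin there is at least
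$$\kappa\eta10^{-4J}\ge\frac{\kappa\rho}{12}\,m^{-1/2}e^{-10J}.$$
Since $J\le K+J_0+1$, the theorem follows. □

*Proof of Lemma 5.* We weight the grid so that each monomial is concentrated at its own scale. The weights are those of a discrete log-normal law, familiar from the Stieltjes moment problem.

Let $\theta=1/10$ and $x_k=\theta^{2(J-k)}$ for $0\le k\le J$. The number $\Theta=\sum_{k\in\mathbb Z}\theta^{k^2}$ satisfies $\Theta^2<3/2$. We have
$$\theta^{k^2}x_k^\alpha=\theta^{(k-\alpha)^2}\,\theta^{2\alpha J-\alpha^2}. \tag{5}$$

For $\alpha,\beta\le J$, put $c_{\alpha\beta}=f_{\alpha\beta}\,\theta^{2\alpha J-\alpha^2+2\beta J-\beta^2}$. For $k,l\le J$ and signs $\varepsilon,\varepsilon'$, isolating the monomial of exponents $(k,l)$ gives
$$\big|\theta^{k^2+l^2}F(\varepsilon x_k,\varepsilon'x_l)-\varepsilon^k\varepsilon'^{\,l}c_{kl}\big|\le e_{kl},
\qquad e_{kl}=\sum_{(\alpha,\beta)\ne(k,l)}|f_{\alpha\beta}|\,\theta^{k^2+l^2}x_k^\alpha x_l^\beta . \tag{6}$$

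Suppose that $|c_{kl}|>e_{kl}$. Then the four values $F(\pm x_k,\pm x_l)$ have the signs of $\varepsilon^k\varepsilon'^{\,l}c_{kl}$, so their product is positive. The corner pattern makes it negative. Hence
$$|c_{kl}|\le e_{kl}\qquad\text{for all }k,l\le J. \tag{7}$$

We now bound $E=\sum_{k,l\le J}e_{kl}$ one monomial at a time.

* If $\alpha,\beta\le J$, then by (5) the monomial contributes at most $(\Theta^2-1)|c_{\alpha\beta}|$.
* If $\alpha>J$, then $\theta^{k^2}x_k^\alpha\le\theta^{k^2}x_k^J=\theta^{J^2}\theta^{(k-J)^2}$ and $\theta^{l^2}x_l^\beta\le\theta^{l^2}$. The monomial contributes at most $\Theta^2\theta^{J^2}|f_{\alpha\beta}|$. The case $\beta>J$ is symmetric.

Write $T=\sum_{\max(\alpha,\beta)>J}|f_{\alpha\beta}|$. Using (7), we obtain $E\le E/2+\tfrac32\theta^{J^2}T$, that is, $E\le3\theta^{J^2}T$. Finally, (6) and (7) give
$$\delta\le|F(x_0,x_0)|\le2e_{00}\le6\theta^{J^2}T.\qquad\square$$

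*Proof of Lemma 6.* We use the concentration inequality of Esseen (1968); see also Petrov (1995, Ch. 2). It states that there is an absolute constant $C_0$ such that, for independent identically distributed real variables $X_1,X_2,\dots$ and any $\lambda>0$,
$$\sup_x\ \mathbb P\Big(x\le\sum_{k=1}^NX_k\le x+\lambda\Big)\le C_0\Big(N\,\mathbb E\min\{1,(X_1-X_2)^2/\lambda^2\}\Big)^{-1/2}. \tag{8}$$
Choose $M\ge1$ with $2C_0\sqrt{8/M}\le1/10$, and put $\rho=1/(120M)$. Let $X$ be $g$ minus one of its medians under $\mu$.

**A coupling.** Write $\nu=(1-\rho)\mu+\rho\tilde\nu$ and $\nu'=(1-\rho)\mu+\rho\tilde\nu'$. Here $\tilde\nu$ and $\tilde\nu'$ are distributions bounded by $2\mu$. Generate $N$ independent pairs $(\omega_k,\omega_k')$ as follows. With probability $1-\rho$, the two points are one common draw from $\mu$. Otherwise they are drawn independently from $\tilde\nu$ and $\tilde\nu'$. Let $S$ and $S'$ be the two resulting sums of $g$.

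If $N\mu(X\ne0)\le M$, then $S=S'$ except with probability $4\rho M<1/4$. The premise of the implication then never holds, and any $h$ works.

Otherwise, by continuity, there is $\lambda>0$ with $N\,\mathbb E_\mu\min\{1,X^2/\lambda^2\}=M$. Let $h$ be $X/\lambda$ clipped to $[-1,1]$, so that $\mathbb E_\mu[h^2]=M/N$. This function does not depend on $\nu$ or $\nu'$.

**The two sums are close.** Suppose that $\mathbb E_\nu[h]-\mathbb E_{\nu'}[h]<1/N$. The variable $V=\sum_k(h(\omega_k)-h(\omega'_k))$ has mean below $1$ and variance at most $8\rho M$. So $\mathbb P(V>2)\le8\rho M$.

Moreover, $S-S'=\lambda V$ unless some draw from $\tilde\nu$ or $\tilde\nu'$ has $|X|>\lambda$. This has probability at most $4\rho N\mu(|X|>\lambda)\le4\rho M$. Hence $S\le S'+2\lambda$ except with probability $12\rho M=1/10$, and
$$\pi(\nu)-\pi(\nu')\le\tfrac1{10}+\mathbb P(-2\lambda\le S'\le0).$$

**The sum $S'$ is spread out.** Take two independent copies $X_1,X_2$ of $X$ under $\mu$. Since $0$ is a median, $|X_1-X_2|\ge|X_1|$ with probability at least $1/2$ given $X_1$. Since $\nu'\ge\mu/2$, the expectation in (8), computed under $\nu'$, is at least $M/(8N)$. Therefore
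$$\mathbb P(-2\lambda\le S'\le0)\le2C_0\sqrt{8/M}\le\tfrac1{10}.$$
We conclude that $\pi(\nu)-\pi(\nu')\le1/5<1/4$, which proves the contrapositive. □

Solving the bounds of Theorems 1 and 4 for $K$ gives the amount of supervision needed for a given margin.

**Corollary 7.** *Let $\mathtt R$ be position-sensitive without a standardization function, and fix $\epsilon\in(0,2)$. There are $c,C>0$ such that the following holds for all small enough $\gamma$.*

1. *If $m\le c\log(1/\gamma)$, then $\gamma(m,N)>\gamma$ for every $N$, including $N=\infty$.*
2. *If $C\log(1/\gamma)\le m\le\gamma^{-2+\epsilon}$, the least $N$ with $\gamma(m,N)\le\gamma$ is $\exp(\Theta(\log^2(1/\gamma)))$.*

This cost comes from sorting by averaged weights. A learner that minimizes the empirical error over all $mN$ judgments resolves margins of order $(mN)^{-1/2}$, by Hoeffding's inequality.

The failures are also not confined to a null set of distributions. Let $P_Q\in\Delta$ be the conditional law of a judgment given a random query $Q$. With unlimited data, the learner ranks by $\mathbb E[\mathbf r\mid Q]$. Let $\mathcal E_m$ be the infimum, over $m$-weightings, of the excess risk
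$$\mathbb E\big[L_{\hat\sigma}(P_Q)-\min_\sigma L_\sigma(P_Q)\big].$$

**Theorem 8.** *Let $\mathtt R$ be position-sensitive without a standardization function. Suppose that $P_Q$ has a density on $\Delta$ lying between two positive constants. Then*
$$c\,e^{-Cm}\le\mathcal E_m\le C\,e^{-cm}\qquad\text{for all }m\ge1,$$
*where $c,C>0$ depend only on $\mathtt R$ and on those constants.*

*Proof.* By Theorem 1 with $N=\infty$, some $m$-weighting is optimal wherever the margin is at least $\gamma=Ce^{-cm}$. The remaining points lie in finitely many slabs of width $O(\gamma)$ around the tie hyperplanes. Since the error is at most $1$, the upper bound follows.

For the lower bound, fix $\mathbf r$ and use the objects of Lemma 3. For $(z,s,t)\in\mathcal Z\times[1/2,1]^2$, consider the distributions
$$P=z+(sa)\,v+(sa)(tb)\,w,\qquad(a,b)\in G_m^2.$$
The expectation of $r_i-r_j$ has degree at most $m$ in each of $a$ and $b$. By Lemma 5, it is zero or has the wrong sign at some grid point. At that point, the excess risk is at least $\operatorname{gap}(P)/2\ge\kappa10^{-4m}/8$.

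There are $4(m+1)^2$ grid points. So one fixed $(a,b)$ fails for a fraction at least $1/(4(m+1)^2)$ of the parameters $(z,s,t)$. For this $(a,b)$, the map $(z,s,t)\mapsto P$ is injective. Its Jacobian has absolute value equal to a fixed positive multiple of $sa^2|b|\ge10^{-6m}/2$.

The failing distributions therefore have volume at least a constant times $10^{-6m}/m^2$. Hence $\mathcal E_m$ is at least a constant times $10^{-10m}/m^2$. □

## 6. Special Cases

Let $n\ge3$. To apply Theorems 4 and 8, it is enough to check Definition 1 and to find a violation of (3). We use the rankings
$$\sigma=(1\succ2\succ3\succ4\succ\cdots),\qquad\sigma'=(3\succ1\succ2\succ4\succ\cdots).$$
Under (3), the cost of exchanging items $1$ and $2$, divided by the corresponding $d_{k+1}-d_k$, must be the same in both.

### 6.1. Average Precision and Expected Reciprocal Rank

Take the error $1-\mathtt{AP}$ on $\{0,1\}^n$, with any constant value at the zero vector. Take the error $1-\mathtt{ERR}$ on $\{0,\dots,g_{\max}\}^n$. In ERR, grade $0$ never stops the user, and grade $1$ stops the user with probability $\varrho=2^{-g_{\max}}$.

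Let $U_i$ be the point mass at the unit vector $\mathbf e_i$. Both errors are position-sensitive, with the values $d_k$ below. The table also gives the exchange costs for the judgment $\mathbf e_1+\mathbf e_3$.

| Metric | $d_k$ | Cost in $\sigma$ | Cost in $\sigma'$ | Normalized costs |
|---|---|---|---|---|
| AP | $1-1/k$ | $1/4$ | $1/6$ | $1/2$ and $1$ |
| ERR | $1-\varrho/k$ | $\varrho/2$ | $\varrho(1-\varrho)/6$ | $1$ and $1-\varrho$ |

The normalized costs differ, so Theorems 4 and 8 apply to both metrics. The non-existence theorem of Buffoni et al. (2011) corresponds to the qualitative case $m=1$, $N=\infty$.

### 6.2. Pairwise Disagreement

Let $\mathcal Y$ be a finite set of acyclic preference graphs that contains every graph with a single edge. The error is the number of violated edges, times a constant that scales it into $[0,1]$. If $U_i$ is uniform on the single edges leaving $i$, then $d_k$ is proportional to $k-1$.

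For the graph with the single edge $1\to2$, condition (3) would require $u_1\ne u_2$ and also $u_1=u_3=u_2$. So the lower bounds apply.

### 6.3. 0/1 Error on Permutations

Let $\mathcal Y=\mathfrak S_n$, and let the error be $1$ unless the prediction equals the judgment. Taking $U_i(\tau)$ proportional to $n+1-\tau(i)$ shows that this error is position-sensitive.

For the judgment $\sigma$, exchanging items $1$ and $2$ costs $1$ in $\sigma$ and $0$ in $\sigma'$. So the lower bounds apply here too. This is compatible with the positive results of Buffoni et al. (2011) for this error and for pairwise disagreement, since those results restrict $P$ by noise conditions.

## 7. Conclusion

For position-sensitive metrics, the existence of a single-judgment standardization function also decides how well order-preserving losses can use repeated judgments. If one exists, the resolution is $O((mN)^{-1/2})$. If none exists, the best weights improve on the scale $m^{-1/2}$ of a vote by a factor $\exp(\Theta(\min\{m,\sqrt{\log N}\}))$.

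The two bounds agree only up to constants, including the constant in the exponent. That constant is poor in our construction, which compares all pairs of permutations, and we have not determined its true dependence on $n$. The lower bounds also leave out truncated metrics that give several positions the same value.
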